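# When Can the Value Function Structure of an Inverse Differential Game Be Known? Local Classifications for Analytic Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Inverse Differential Game (IDG) methods based on the Hamilton-Jacobi-Bellman (HJB) equations are exact if the value functions are linear combinations of known basis functions. Since the cost parameters are unknown, such a basis has to work for a whole range of them. We ask for which nonlinear games this is possible, near an equilibrium of an analytic input-affine system.

First, let the players share a cost basis that realizes every quadratic leading term, and let the linearization be controllable with independent input columns or nonresonant eigenvalues. Then a finite smooth value basis works for a non-null set of cost parameters if and only if the game is linear-quadratic up to a change of coordinates, a change of time, an input shift and total derivatives in the costs. Second, for almost every linearization and positive definite cost Hessian, we obtain the same classification without any richness. It suffices to consider one fixed state cost, identical interests and unknown control weights. Explicit examples illustrate the results and their hypotheses.

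## I. Introduction

Inverse optimal control, which goes back to Kalman [2], recovers a cost function from optimal behavior. IDG methods do the same for several players in a Nash equilibrium. For linear-quadratic (LQ) games, the sets of costs explaining an observed feedback Nash equilibrium (FNE) are described in [3], with extensions in [4]. For nonlinear games, Karg, Varga and Hohmann [1] compute such sets from the coupled HJB equations, and a Bayesian variant is given in [5].

The exact results of [1] assume known finite bases for the costs and for the value functions. These two assumptions are of different kinds. A cost basis is a modeling choice. The value functions depend on the cost parameters that are to be identified. A value basis can therefore be known in advance only if it remains valid when these parameters vary. For LQ games, the quadratic forms have this property. *Which other games have such a basis?*

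We are not aware of earlier work on this question, even for one player. The converse HJB method [6], which underlies the example in [1], produces nonlinear problems with a prescribed value function for one cost. The power series of Al'brekht and Lukes [7] treat a whole family of costs, but have infinitely many terms. The closest analogues concern function spaces preserved by an evolution: invariant subspaces of nonlinear equations [8], polynomial term structures [9] and linear Bellman completeness, for which LQ problems are a standard example [10]. We assume no invariance. Only the equilibrium value functions have to lie in the span, which may have any finite dimension.

We answer the question for rich cost bases in Section III (Theorem 1), and for one fixed state cost under explicit genericity conditions in Section IV (Theorem 2). Both proofs start from the observation that a finite basis bounds the order of the poles of the value function with respect to the cost parameters. Controllability then excludes these poles. Section V shows that in the example of [1] the assumed bases determine the strategies without any data, and that no larger smooth value basis works for a non-null set of parameters.

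## II. Problem Formulation

All functions are germs at $0\in\mathbb R^n$. Vector fields act by $fV=\frac{\partial V}{\partial x}f$, and $L_CV=\frac{\partial V}{\partial x}Cx$ for a matrix $C$. We write $O(d)$ for a Taylor series without terms of degree below $d$, and $\mathbb S$ for the real symmetric $n\times n$ matrices.

Consider the real analytic system
$$\dot x=f(x)+\sum_{k=1}^p g_k(x)u_k,\qquad f(0)=0, \tag{1}$$
with $A=Df(0)$, $b_k=g_k(0)$ and $B=[b_1\ \dots\ b_p]$. The scalar input $u_k$ belongs to player $\iota(k)\in\{1,\dots,N\}$. Player $i$ minimizes $\int_0^\infty (Q_i+\sum_k r_{ik}u_k^2)\,dt$, where $r_{\iota(k)k}>0$. The $Q_i$ lie in a common finite-dimensional space $\Psi$ of analytic functions $Q=x^\top M_Qx+O(3)$. The coupled HJB equations are
$$0=Q_i+\sum_k r_{ik}\mu_k^2+\Big(f+\sum_k\mu_kg_k\Big)V_i,\qquad \mu_k=-\frac{g_kV_{\iota(k)}}{2r_{\iota(k)k}}. \tag{2}$$

**Definition 1.** A *value structure* is a finite-dimensional space $\Phi$ of $C^\infty$ functions. It *represents* a parameter $(r,Q_1,\dots,Q_N)$ if (2) has a solution with $V_i\in\Phi$ and $V_i=O(2)$ for all $i$.

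We do not require definiteness, stability or uniqueness, which only strengthens the necessity statements below. Null sets refer to Lebesgue measure.

If the players have identical interests, $Q_i=Q$ and $r_{ik}=r_k$, then $V_1=\dots=V_N=V$ solves (2) exactly when
$$fV+Q=\tfrac14\sum_k s_k(g_kV)^2,\qquad s_k=1/r_k. \tag{3}$$
This includes the case $N=1$. Let $(A,B)$ be stabilizable and $M_Q\succ0$. By [7], the optimal value function $V_r$ is then an analytic solution of (3), and its quadratic part is given by the stabilizing Riccati solution.

**Definition 2.** System (1) with the cost space $\Psi$ is *LQ-equivalent* if there are analytic functions $z=x+O(2)$, $\rho=1+O(1)$, $\nu_k=O(2)$ and $w_k,W_Q=O(3)$ such that, with $\tilde f=f-\sum_k\nu_kg_k$,
$$\tilde fz=\rho Az,\qquad g_kz=\sqrt\rho\,b_k, \tag{E1}$$
$$fw_k=\nu_k^2,\qquad g_lw_k=2\delta_{kl}\nu_k, \tag{E2}$$
$$Q=\rho\,z^\top M_Qz-fW_Q,\qquad g_kW_Q=0\qquad(Q\in\Psi). \tag{E3}$$

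In the inputs $v_k=(u_k+\nu_k)/\sqrt\rho$, these conditions say that along every trajectory
$$\dot z=\rho(Az+Bv),\qquad u_k^2=\rho v_k^2-\dot w_k,\qquad Q=\rho\,z^\top M_Qz-\dot W_Q. \tag{4}$$
Thus the game is LQ in the time $\int\rho\,dt$, up to total derivatives.

Call a matrix *nonresonant* if no sum of three or more of its eigenvalues, with repetitions allowed, vanishes. Hurwitz matrices are nonresonant.

**Assumption 1.** The pair $(A,B)$ is controllable. This is assumed throughout.

**Assumption 2.** The map $\Psi\to\mathbb S$, $Q\mapsto M_Q$, is onto. Moreover, the columns of $B$ are independent or $A$ is nonresonant.

**Problem 1.** Under Assumption 2, decide when some value structure represents a non-null set of parameters.

**Problem 2.** For one fixed $Q$ with $M_Q\succ0$, decide when the $V_r$ lie in one value structure for a non-null set of $r$.

## III. Rich Cost Function Structures

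### A. Formal Solutions

We begin with sufficiency.

**Lemma 1.** In the LQ-equivalent case, every solution $P_1,\dots,P_N\in\mathbb S$ of the coupled Riccati equations of the linearized game yields the solution
$$V_i=z^\top P_iz+\sum_kr_{ik}w_k+W_{Q_i} \tag{5}$$
of (2). These functions lie in one value structure.

*Proof.* Choose $W_Q$ linear in $Q$. By (4),
$$Q_i+\sum_kr_{ik}u_k^2+\dot V_i=\rho\Big(z^\top M_{Q_i}z+\sum_kr_{ik}v_k^2+2z^\top P_i(Az+Bv)\Big).$$
At the LQ strategies, the right side vanishes and is stationary in the inputs of player $i$. This is (2). ∎

Put $S=\sum_ks_kb_kb_k^\top$. For a formal series $V=x^\top Px+\sum_{d\ge3}V^{(d)}$, the quadratic part of (3) reads
$$M_Q=\mathcal M(s,P):=PSP-A^\top P-PA.$$
The part of degree $d\geq3$ prescribes $L_{A-SP}V^{(d)}$ polynomially in terms of $s$, $Q$ and the lower parts of $V$. On forms of degree $d$, the eigenvalues of $L_C$ are the $d$-fold sums of eigenvalues of $C$. Hence $P$ determines a unique formal solution if $A-SP$ is nonresonant.

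Under Assumption 2, choose $\psi_M=x^\top Mx+O(3)$ in $\Psi$, linearly in $M\in\mathbb S$. Let $\Psi_0$ be the subspace of $\Psi$ on which $M_Q=0$. For $\gamma\in\Psi_0$, let $V(s,P,\gamma)$ be the formal solution of (3) with $Q=\psi_{\mathcal M(s,P)}+\gamma$.

**Lemma 2.** Let Assumption 2 hold, and let $\Phi$ represent a non-null set. Then
$$V(s,P,\gamma)=\sum_{j=1}^h\theta_j(s,P,\gamma)\,\phi_j \tag{6}$$
with finitely many real analytic $\phi_j$. Each $\theta_j$ is a real polynomial divided by a power of $\Delta(s,P)$, the product of the determinants of $L_{A-SP}$ in finitely many degrees $d\ge3$.

*Proof.* The quadratic part of (2) expresses each $M_{Q_i}$ as a rational function $\mathcal M_i(r,P_1,\dots,P_N)$. Setting $Q_i=\psi_{\mathcal M_i}+\gamma_i$ defines a smooth map
$$(r,(P_i),(\gamma_i))\mapsto(r,(Q_i)) \tag{7}$$
between spaces of equal dimension. Such a map preserves null sets. The points $(r,(P_i),(\gamma_i))$ realized by solutions in $\Phi$ therefore form a non-null set.

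In each degree $d\ge3$, (2) is a square linear system for $V_1^{(d)},\dots,V_N^{(d)}$. If $r_{ik}=r_k$ and $P_i=P$, then $2r_{ik}\mu_k+g_kV_i$ has no linear part, so this system acts as $L_{A-SP}$ on each component. Since $A-SP$ can be Hurwitz, none of the determinants vanishes identically. Outside a null set, (2) thus has a unique formal solution with the given $P_i$, and its coefficients are rational functions.

The Taylor series of the elements of $\Phi$ form a space on which finitely many coefficients are coordinates. Every other coefficient is a fixed linear combination of them. The formal solution satisfies each of these relations on a non-null set, hence identically. Specializing to identical interests gives (6) with formal $\phi_j$, where the $\theta_j$ are Taylor coefficients of $V$.

We may take the $\theta_j$ linearly independent. Then the $\phi_j$ are linear combinations of the series $V(s,P,\gamma)$ from any open parameter set. On the set where $\mathcal M\succ0$ and $A-SP$ is Hurwitz, these series converge by [7]. ∎

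### B. Dependence on the Cost Parameters

Call $W$ *invisible* if $W(0)=0$ and $g_kW=0$ for all $k$. We write $Q\equiv Q'$ if $Q-Q'=fW$ for an invisible analytic $W$.

**Lemma 3.** Let $W\ne0$ be an invisible real formal series. Then $fW$ has the same order as $W$, and its lowest form takes both signs. If $p=1$ and $W$ is complex, $fW$ is neither zero nor a square.

*Proof.* The lowest form $H$ of $W$ satisfies $\partial_{b_k}H=0$, and $fW=L_AH+$ higher terms. If $L_AH$ were semidefinite, $H$ would be monotone along all trajectories of $\dot x=Ax+Bu$. By controllability $H$ would be constant, hence zero.

For $p=1$, use the controller form, in which $\dot x_j=x_{j+1}$ for $j<n$. Let $x_j$ be the last variable occurring in $H$. Then $j<n$, and $L_AH$ has degree exactly one in $x_{j+1}$. ∎

Next, consider Laurent series $\sum_{j\le J}c_jt^j$, and let $\deg$ denote the highest power of $t$ that occurs. By (6), $V$ is such a series along any algebraic curve of parameters on which $\Delta\not\equiv0$. Without a finite basis, the degrees of its Taylor coefficients could be unbounded.

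**Lemma 4.** Let $V$ and $Q$ be Laurent series whose coefficients are real formal series vanishing at $x=0$. Suppose that (3) holds with $s_k=c_kt^{a_k}$, $c_k>0$. Then
$$\deg V\le\kappa,\qquad a_k+2\deg g_kV\le\kappa,\qquad\text{where }\kappa=\max(\deg Q,-a_1,\dots,-a_p).$$
For $p=1$, complex coefficients are allowed.

*Proof.* Let $J$ be the largest of $\deg V$ and the numbers $a_k+2\deg g_kV$. Suppose that $J>\kappa$. Then $\deg g_kV\le(J-a_k)/2<J$, so the coefficient $W$ of $t^J$ in $V$ is invisible. By (3), $fW=\frac14\sum c_kh_k^2$. Here the sum runs over the $k$ that attain $J$, and $h_k\neq0$ is the leading coefficient of $g_kV$. If $W\ne0$, this contradicts Lemma 3. If $W=0$, the sum is nonempty and cannot vanish. ∎

For several inputs, Lemma 4 controls only real poles. We therefore need lines on which all resonances are real.

**Lemma 5.**

(a) For $s>0$, there is a nonempty open set of $(P,\xi)\in\mathbb S\times\mathbb R^n$ such that $A-S(P+t\xi\xi^\top)$ is nonresonant for all $t\in\mathbb C\setminus\mathbb R$.

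(b) Under Assumption 2, for every $s\in(\mathbb C\setminus\{0\})^p$ some complex symmetric $P$ makes $A-SP$ nonresonant.

*Proof.* Choose coordinates with $\operatorname{range}B=\{0\}\times\mathbb R^q$, so that $S=\operatorname{diag}(0,S_2)$. The blocks $(A_{11},A_{12})$ form a controllable pair. After a shear $x_2\mapsto x_2+Lx_1$, we may assume that $A_{11}$ has simple negative eigenvalues.

If $S_2$ is invertible, a change of $x_2$ makes $S_2=I$. This change is real for $s>0$. Take $P=\operatorname{diag}(0,\dots,0,T,2T,\dots,qT)$. As $T\to\infty$, $n-q$ eigenvalues of $C=A-SP$ tend to those of $A_{11}$, and the others are $-T(j+o(1))$, $1\le j\le q$. This proves (b) for independent columns. For nonresonant $A$, take $P=0$.

For $s>0$ and large $T$, the eigenvalues $\lambda_j$ of $C$ are simple and real. Let $l_j$ be left eigenvectors and $\Gamma_{jm}=l_j^\top Sl_m$. Controllability gives $\Gamma_{jj}>0$. Following Bang [11], choose $\epsilon\in\{\pm1\}^n$ maximizing $\epsilon^\top\Gamma\epsilon$. Flipping one sign shows that $\beta_j:=\epsilon_j(\Gamma\epsilon)_j\ge\Gamma_{jj}>0$. For $\xi=\sum_j\epsilon_jl_j$,
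$$\xi^\top(\lambda I-C)^{-1}S\xi=\sum_j\frac{\beta_j}{\lambda-\lambda_j}.$$
Simple real poles with positive residues persist near $(P,\xi)$.

For nonreal $t$, the eigenvalues of $C-tS\xi\xi^\top$ are the points where this sum equals $-1/t$. Their imaginary parts all have the sign of $-\operatorname{Im}t$, so no sum of them vanishes. ∎

**Lemma 6.** In the setting of Lemma 2, $\gamma\equiv0$ for all $\gamma\in\Psi_0$, and
$$V(s,P,0)=\sum_kr_kw_k+U(P)+\sum_ks_kY_k(P). \tag{8}$$
Here $w_k=O(3)$, and $g_lw_k=0$ for $l\ne k$. The function $U(P)=x^\top Px+O(3)$ is linear in $P$, and $Y_k(P)$ is invisible. All these functions are analytic.

*Proof.* Fix $s>0$ and $P$ with $\Delta\ne0$. Then $V(s,P,t\gamma)$ is a polynomial in $t$. By Lemma 4 it is affine in $t$, and each $g_kV$ is independent of $t$. Its slope $W$ is thus invisible, and (3) gives $\gamma=-fW$. From now on, let $\gamma=0$.

Fix $s>0$ and a line $P+t\xi\xi^\top$ from Lemma 5(a). On this line, $V$ can have poles only at real points $t_0$. Substituting $t=t_0+1/t'$ and applying Lemma 4 with $\kappa=0$ excludes them. At $t=\infty$ we have $\kappa\le2$. Hence the third derivative of $V$ in the direction $\xi\xi^\top$ vanishes for an open set of $(P,\xi)$, and therefore identically. Since $\mathbb S$ has a basis of matrices $\xi\xi^\top$, $V$ is a polynomial in $P$. Lemma 4 on the lines $tP$ bounds its degree by two.

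The coefficients of this polynomial are rational in $s$. Given $s^0\in(\mathbb C\setminus\{0\})^p$, Lemma 5(b) allows us to recover them by interpolation at points $P$ with $\Delta(s^0,P)\ne0$. They therefore have no pole at $s^0$. Consequently $V=\sum_\alpha s^\alpha V_\alpha(P)$ is a Laurent polynomial in $s$.

Now fix $P$ and apply Lemma 4 with $a\in\{\pm1\}^p$, so that $\kappa\le1$. As the $c_k>0$ are arbitrary, different monomials cannot cancel. Thus $\alpha\cdot a\le1$ for all $a$, which leaves $\alpha\in\{0,\pm e_k\}$. If $a_l=1$, we also get $\deg g_lV\le0$. Hence $g_lV_{e_k}=0$ for all $k$, and $g_lV_{-e_k}=0$ for $k\ne l$.

Finally, $V(s/c,cP,0)=cV(s,P,0)$ shows that $V_{-e_k}$ is constant in $P$ and $V_0$ is linear. The orders follow from $V=x^\top Px+O(3)$. ∎

### C. Recovery of the LQ Game

We construct the coordinates $z$ by a zero dynamics argument (cf. [12]).

**Lemma 7.** There are an index $m$ and a nonempty open set $\Xi\subset\{\xi:\xi^\top b_m\ne0\}$ with the following property. Let $\xi\in\Xi$, and let $h=\xi^\top x+O(2)$ and $W$ be analytic with $W(0)=0$. If $fW$ and all $g_kW$ vanish on $\{h=0\}$, then so do $W$ and $\nabla W$.

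*Proof.* Choose $D$ such that $C=A+BD$ is Hurwitz and $\xi_0^\top C=-\xi_0^\top$ for some $\xi_0\ne0$. By controllability, $\xi_0^\top b_m\ne0$ for some $m$. Put
$$F=f+\sum_k(Dx)_kg_k,\qquad F_h=F-\frac{Fh+h}{g_mh}\,g_m.$$
Then $F_hh=-h$. The linearization of $F_h$ is $C-b_m\xi^\top(C+I)/(\xi^\top b_m)$, which is Hurwitz for $\xi$ near $\xi_0$.

Trajectories of $F_h$ that start on $\{h=0\}$ near $0$ stay on this set and tend to $0$, and $W$ is constant along them. So $W=0$ on $\{h=0\}$. Since $g_m$ is transversal and $g_mW=0$ there, $\nabla W=0$ there as well. ∎

**Lemma 8.** Let $\nu_k=O(2)$, $y=x+O(2)$ and $U(P)=x^\top Px+O(3)$ be analytic, with $U$ linear in $P$. Suppose that
$$g_kU(P)=2b_k^\top Py,\qquad \tilde fU(P)\equiv2y^\top PAy\qquad(P\in\mathbb S). \tag{9}$$
Then (E1) holds for some $z,\rho$ with $y=\sqrt\rho\,z$.

*Proof.* Subtract invisible functions from $U(P)$, linearly in $P$, to make the second relation an equality. They are $O(3)$ by Lemma 3. Write $U(P)=\operatorname{tr}(P\Theta)$ with $\Theta$ symmetric, and use $y$ as coordinates.

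Apply Lemma 7 to $W=\xi^\top\Theta\xi$ and $h=\xi^\top y$. For $\xi\in\Xi$, every homogeneous part $\xi^\top\Theta^{(d)}(y)\xi$ vanishes to second order on $\xi^\top y=0$. For $n\ge2$, the polynomial $\xi^\top y$ is irreducible, and these points are Zariski dense in its zero set. So $(\xi^\top y)^2$ divides $\xi^\top\Theta^{(d)}(y)\xi$, and the quotient has degree zero in $\xi$. Hence $\Theta=\sigma yy^\top$ for a scalar series $\sigma$. For $n=1$ this is immediate.

From $\Theta_{11}=\sigma y_1^2$ we see that $\sigma$ is analytic and $\sigma(0)=1$. Put $z=\sqrt\sigma\,y$ and $\rho=1/\sigma$. Then $U(P)=z^\top Pz$, and (9) becomes
$$z^\top P(g_kz-\sqrt\rho\,b_k)=0,\qquad z^\top P(\tilde fz-\rho Az)=0$$
for all $P$. This gives (E1). ∎

We can now solve Problem 1.

**Theorem 1.** Let Assumptions 1 and 2 hold. Some value structure represents a non-null set of parameters if and only if (1) with $\Psi$ is LQ-equivalent. In that case, the structure (5) represents every parameter for which (2) has any smooth solution with $V_i=O(2)$.

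*Proof.* Assume LQ-equivalence. The quadratic parts of a smooth solution solve the coupled Riccati equations, so Lemma 1 gives the last claim. At identical interests with $A-SP$ Hurwitz, the derivative of $(P_i)\mapsto(\mathcal M_i)$ is an invertible Lyapunov operator on each component. Thus (7) is a local diffeomorphism there, and the represented set has nonempty interior.

Conversely, insert (8) into (3), and put $\nu_k=\frac12g_kw_k$ and $\ell_k(P)=\frac12g_kU(P)$. The coefficients of $r_k$ give (E2). The coefficients of $1$ and $s_k$ give
$$\tilde fU(P)=\psi_{A^\top P+PA},\qquad \ell_k(P)^2=\psi_{Pb_kb_k^\top P}+fY_k(P). \tag{10}$$

If $Pb_k=0$, Lemma 3 yields $\ell_k(P)=0$. In particular, $\ell_k=0$ if $b_k=0$. For $b_k\ne0$, we obtain $\ell_k(P)=b_k^\top Py_k$ with $y_k=x+O(2)$. Since the matrices $Pb_kb_k^\top P$ span $\mathbb S$, (10) gives $\psi_M\equiv y_k^\top My_k$ for all $M$.

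For two such indices $k,l$ and $\xi\in\Xi$, we therefore have $(\xi^\top y_k)^2-(\xi^\top y_l)^2=fW$ with $W$ invisible. Lemma 7 with $h=\frac12\xi^\top(y_k+y_l)$ shows that $W$ vanishes on a hypersurface transversal to $g_m$. Since $g_mW=0$, we get $W=0$, and so $\xi^\top y_k=\xi^\top y_l$. As $\Xi$ is open, all $y_k$ equal one map $y$.

Now (9) holds, and Lemma 8 gives (E1). Every $Q=\psi_{M_Q}+\gamma$ in $\Psi$ satisfies $Q\equiv\rho\,z^\top M_Qz$. This is (E3), with $W_Q=O(3)$ by Lemma 3. ∎

*Remark 1.* Countable unions of null sets are null. Under the assumptions of Theorem 1, a game that is not LQ-equivalent therefore has polynomial value functions, of whatever degree, only for a null set of parameters. The same holds for finite combinations from any countable smooth dictionary.

## IV. A Fixed State Cost

One might hope to avoid Theorem 1 by using a small cost basis. We now fix a single $Q$ with $M=M_Q\succ0$ and vary only the control weights. Assumption 2 is not used in this section.

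### A. One Input

Let $p=1$ and $\mathcal M(P)=Pbb^\top P-A^\top P-PA$. By Lemma 3 for the linear system, $X\mapsto A^\top X+XA$ is injective on $\{X\in\mathbb S:Xb=0\}$. Its image $\mathcal Z$ has codimension $n$ and does not contain $M$. Extend $M_0=M$ to a basis $M_0,\dots,M_{n-1}$ of a complement of $\mathcal Z$. Then
$$\mathcal M(P)=\sum_{j=0}^{n-1}c_j(K)M_j \mod\mathcal Z,\qquad K=Pb,$$
with quadratic polynomials $c_j$.

**Definition 3.** The *gain curve* $\mathcal C\subset\mathbb P^n(\mathbb C)$ of $(A,b,M)$ is the zero set of the homogenizations of $c_1,\dots,c_{n-1}$. It is *nonsingular* if their gradients are independent at each of its points.

The curve contains the optimal LQ gains for all control weights. Put
$$a(\lambda)=\det(\lambda I-A),\qquad \omega(\lambda)=\operatorname{adj}(\lambda I-A)\,b,\qquad q_M(\lambda)=\omega(-\lambda)^\top M\omega(\lambda).$$

**Lemma 9.** The gain curve is nonsingular for all $(A,b,M)$ outside a proper algebraic set. For $n=2$, it is nonsingular exactly when $a$ and $q_M$ have no common root.

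*Proof.* Write $\chi^-(\lambda)=\chi(-\lambda)$. From $A\omega=\lambda\omega-ab$ we obtain Kalman's identity [2],
$$q_{\mathcal M(P)}=\chi\chi^--aa^-,\qquad \chi=a+K^\top\omega.$$
In controller form, $\omega=(1,\lambda,\dots,\lambda^{n-1})^\top$. Hence $X\mapsto q_X$ identifies $\mathbb S/\mathcal Z$ with the even polynomials of degree at most $2n-2$.

Thus $\mathcal C$ is the preimage of the line spanned by $aa^-$ and $q_M$ under the morphism $\chi\mapsto\chi\chi^-$ of $\mathbb P^n$. By Kleiman's theorem [13, III.10.8], the scheme preimage of a general line is nonsingular of dimension one. The lines arising from triples $(A,b,M)$ are Zariski dense, which proves the first claim.

For $n=2$, the line is the kernel of a functional $(e_2,e_1,e_0)$ on the coefficients of $\lambda^4,\lambda^2,1$. Then $\mathcal C$ is the conic $e_2\chi_2^2+e_1(2\chi_0\chi_2-\chi_1^2)+e_0\chi_0^2=0$, whose determinant is $e_1(e_1^2-e_0e_2)$. The case $e_1=0$ would make $q_M$ a multiple of $\lambda^2$, but $q_M(0)>0$. The case $e_1^2=e_0e_2$ means that the functional is evaluation at a point, that is, $aa^-$ and $q_M$ have a common root. Since $q_M$ is even, the claim follows. ∎

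We use the following standard facts about a nonsingular complete intersection curve [13, Ex. II.8.4 and III.5.5]. It is irreducible, and its homogeneous ideal is generated by its defining equations. Every section of $\mathcal O(1)$ on it is the restriction of a linear form.

**Lemma 10.** Let $p=1$ and let $\mathcal C$ be nonsingular. If $V_r$ lies in one value structure for infinitely many $r$, then (1) with $\operatorname{span}\{Q\}$ is LQ-equivalent.

*Proof.* For each finite point $K\in\mathcal C$ there is a unique complex symmetric $P$ with $Pb=K$ and $\mathcal M(P)=c_0(K)M$. It is polynomial in $K$. Let $V=x^\top Px+O(3)$ be the formal solution of
$$fV+c_0(K)Q=\tfrac14(gV)^2.$$
At the optimal gain for $r$, the closed loop is Hurwitz, $c_0=1/r$ and $V=V_r/r$. So the Taylor coefficients of $V$ are rational functions on $\mathcal C$. Infinitely many points are Zariski dense in $\mathcal C$. As in Lemma 2, $V$ is therefore a finite sum $\sum_j\theta_j\phi_j$ with $\theta_j$ rational on $\mathcal C$.

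Apply the complex case of Lemma 4 at each point of $\mathcal C$, with $1/t$ as local parameter. At finite points, $gV$ has no pole. Where $\mathcal C$ meets the hyperplane at infinity with multiplicity $e$, the pole of $c_0$ has order at most $2e$. That of $gV$ then has order at most $e$. The coefficients of $gV$ are thus sections of $\mathcal O(1)$, and
$$\tfrac12gV=\nu+K^\top y\quad\text{on }\mathcal C.$$
Since $\mathcal C$ lies in no hyperplane, there are $n+1$ affinely independent optimal gains. Evaluating at them shows that $\nu$ and $y$ are real analytic, with $\nu=O(2)$ and $y=x+O(2)$.

We now extend from the curve to all gains. Solve $gw=2\nu$ and $gU(P)=2b^\top Py$ with the data $w=0$ and $U(P)=x^\top Px$ on $\{b^\top x=0\}$. Then $w=O(3)$ and $U(P)=x^\top Px+O(3)$. Put
$$E(P)=(\nu+b^\top Py)^2-f\big(w+U(P)\big).$$
If $Pb=0$, then $U(P)$ is invisible. So the class of $E(P)$ modulo $\equiv$ is a polynomial of degree at most two in $K$. At each optimal gain, $V-w-U(P)$ is invisible, and hence $E(P)\equiv c_0(K)Q$.

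A polynomial of degree at most two that vanishes on $\mathcal C$ is a linear combination of $c_1,\dots,c_{n-1}$. Therefore $E(P)\equiv\sum_jc_j(K)\hat Q_j$ for all $P$, with $\hat Q_0=Q$ and suitable analytic $\hat Q_j$. Define $\psi$ linearly by $\psi_{M_j}=\hat Q_j$ and $\psi|_{\mathcal Z}=0$. Then $E(P)\equiv\psi_{\mathcal M(P)}$, and comparing degrees in $P$ gives
$$\nu^2\equiv fw,\qquad \tilde fU(P)\equiv\psi_{A^\top P+PA},\qquad (b^\top Py)^2\equiv\psi_{Pbb^\top P}.$$

The first relation gives (E2) after adding an invisible function to $w$. The third gives $\psi_X\equiv y^\top Xy$ for all $X\in\mathbb S$. Hence (9) holds, Lemma 8 yields (E1), and $Q\equiv y^\top My$ is (E3). The invisible corrections are $O(3)$ by Lemma 3. ∎

### B. Several Inputs

**Assumption 3.** Each pair $(A,b_k)$ is controllable, and each triple $(A,b_k,M)$ has a nonsingular gain curve. If $p\ge2$, the eigenvalues of $A$ are linearly independent over $\mathbb Q$. In that case we also require that nonparallel columns of $B$ enclose an irrational multiple of $\pi$ in the inner product defined by $M$.

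The last two conditions exclude countably many null sets. Together with Lemma 9, this shows that Assumption 3 holds for almost every $(A,B,M)$. It places no restriction on the nonlinear terms. The next theorem solves Problem 2 under this assumption.

**Theorem 2.** Let $Q$ be analytic with $M\succ0$, and let Assumption 3 hold. The $V_r$ lie in one value structure for a non-null set of $r\in(0,\infty)^p$ if and only if (1) with $\operatorname{span}\{Q\}$ is LQ-equivalent.

*Proof.* Sufficiency is Lemma 1, and necessity for $p=1$ is Lemma 10. Let $p\ge2$.

*Step 1: Reduction to single inputs.* By the implicit function theorem, the stabilizing Riccati solution is analytic in $s$ near every nonzero $s\ge0$. So are the Taylor coefficients of $V_r$. The linear relations among them therefore extend to all $s>0$ and then to the positive coordinate axes.

Lemma 10 now applies to each input separately and gives $z_k,\rho_k,\nu_k,w_k,W_k$. By Assumption 3, $L_A$ is invertible on forms of positive degree. The lowest-order part of $fw_k=\frac14(g_kw_k)^2$ then forces $w_k=\nu_k=0$. Thus
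$$fz_k=\rho_kAz_k,\qquad g_kz_k=\sqrt{\rho_k}\,b_k,\qquad Q=\rho_kz_k^\top Mz_k-fW_k. \tag{11}$$
Since $g_kW_k=0$, we can write $W_k=F_k(z_k)$ with $F_k=O(3)$ and $\partial_{b_k}F_k=0$.

*Step 2: The first discrepancy.* Suppose that $(z_k,\rho_k)\ne(z_l,\rho_l)$. Then for some $d\ge1$,
$$z_l-z_k=\zeta+O(d+2),\qquad \rho_l-\rho_k=\eta+O(d+1),$$
with forms $\zeta,\eta$ of degrees $d+1,d$ that are not both zero. By (11), $L_A\zeta-A\zeta=\eta Ax$.

Write $\eta=L_A\tau$ with a form $\tau$ of degree $d$. Then $\zeta=\tau Ax$ solves this equation. It is the only solution, because the eigenvalues of $\zeta\mapsto L_A\zeta-A\zeta$ are nontrivial integer combinations of those of $A$. In particular, $\tau\ne0$.

The last equation of (11) gives $f(W_l-W_k)=L_A(\tau\,x^\top Mx)+O(d+3)$. Hence $W_l-W_k=\tau\,x^\top Mx+O(d+3)$. Also $F_l(z_l)=F_l(z_k)+O(d+3)$. The parts $H_k,H_l$ of degree $d+2$ of $F_k,F_l$ therefore satisfy
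$$H_l-H_k=\tau\,x^\top Mx,\qquad \partial_{b_k}H_k=\partial_{b_l}H_l=0. \tag{12}$$

*Step 3: Equation (12) forces $\tau=0$.* If $b_k\parallel b_l$, the left side of the first equation is constant along $b_k$, while $x^\top Mx$ has degree two along $b_k$. So $\tau=0$.

Otherwise, take $M$-orthonormal coordinates $(x',x'')$ in which the $x'$-plane is spanned by $b_k$ and $b_l$. On the complex cone $x^\top Mx=0$ we have $H_k=H_l$. This common restriction is invariant under the reflections along $b_k$ and $b_l$. It is therefore invariant under their product, an irrational rotation of the $x'$-plane.

Fix $x''$ and choose a complex $x'\ne0$ with $(x',x'')$ on the cone. The polynomial $H_k(\cdot,x'')$ depends only on one nonzero real linear form in $x'$. Along the orbit of $x'$ under the rotation, this form takes infinitely many values while $H_k$ is constant. So $H_k(\cdot,x'')$ is constant. The same holds for $H_l(\cdot,x'')$, and the two constants agree. Again $\tau=0$.

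This contradiction shows that all $z_k$ agree and all $\rho_k$ agree. Then $f(W_l-W_k)=0$, so all $W_k$ agree as well, and (11) is Definition 2. ∎

*Remark 2.* Identical interests are admissible parameters in [1], where the FNE is assumed to be unique. A value basis that is valid for all admissible parameters must then span every $V_r$. So one cost in $\Psi$ that satisfies Assumption 3 already forces (E1), however small $\Psi$ is.

## V. Examples

### A. The Example of Karg, Varga and Hohmann

In [1], $g_k=\gamma_k(x_1)\,\partial/\partial x_2$ with $\gamma_1=\cos(2x_1)+2$ and $\gamma_2=\sin(4x_1^2)+2$, and
$$f=\big(-2x_1+x_2,\ \ -\tfrac12x_1-x_2+\tfrac14x_2(\gamma_1^2+\gamma_2^2)\big)^\top.$$
Both bases consist of the quadratic monomials. The functions $1,\gamma_1^2,\gamma_2^2$ have different orders of growth in $\mathbb C$, so they are independent over the polynomials. With $\pi_i=\partial V_i/\partial x_2$, the coefficient of $\gamma_i^2$ in the $i$th equation (2) gives $\pi_i(x_2-\pi_i/r_{ii})=0$. For positive definite $V_i$, it follows that $\mu_i=-\frac12\gamma_ix_2$. The assumed bases thus determine both strategies before any trajectory is observed.

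A larger value basis does not give a non-null family. The linearization is controllable with eigenvalues $(1\pm\sqrt{257})/8$, so Assumption 2 holds. Condition (E1) would imply $2\gamma_1=3\gamma_2$, which is false. By Theorem 1, every value structure represents only a null set. For $Q=x_1^2+x_2^2$, the polynomial $q_M$ is a multiple of $5-\lambda^2$, so Theorem 2 applies as well.

### B. The Damped Pendulum

Let $\dot x_1=x_2$ and $\dot x_2=-\sin x_1-x_2+u$. For every $M\succ0$, the roots of $q_M=M_{11}-M_{22}\lambda^2$ are real, while those of $a=\lambda^2+\lambda+1$ are not. So the gain curve is nonsingular.

Suppose that the problem is LQ-equivalent. As $A$ is Hurwitz, (E2) forces $\nu=0$. Then (E1) gives $z_1=z_1(x_1)$ and $z_2(\partial z_2/\partial x_2)^2=x_2z_1'$. Hence $z_2=x_2(z_1')^{1/3}$ and $\rho=(z_1')^{2/3}$. The $x_2^2$ term of $fz_2=-\rho(z_1+z_2)$ gives $z_1''=0$. So $z=x$ and $\rho=1$, which is impossible.

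Thus, for *every* analytic state cost with positive definite Hessian, no value structure contains $V_r$ for infinitely many $r$. This holds although the system is feedback linearizable.

### C. The Input Shift and the Hypotheses

Nonzero shifts $\nu$ do occur. Let $A=\operatorname{diag}(1,-2)$ and $b=(1,1)^\top$, and let $C\in\mathbb S$ solve $AC+CA^\top=\frac12bb^\top$. With $F(\zeta)=\zeta_1^2\zeta_2$, define $w(x)$ by
$$x=\zeta+C\nabla F,\qquad w=-F-\tfrac12\nabla F^\top C\nabla F.$$
Then $\nabla_xw=-\nabla F$. Since $\nabla F^\top A\zeta=0$, the function $\nu=\frac12\partial_bw\neq0$ satisfies $L_Aw=-\nu^2$. Hence (E2) holds for the nonlinear system $\dot x=Ax+b(\nu(x)+u)$. For all positive definite quadratic costs, its value functions are $x^\top Px+rw$.

Assumptions 2 and 3 cannot both be dropped. Take two players with $\dot x_k=u_k$ and $\Psi=\operatorname{span}\{x_1^2,\sin^2x_2\}$. The equations (2) separate in $x_1$ and $x_2$, and $\operatorname{span}\{x_1^2,1-\cos x_2\}$ represents all positive weights. However, (E1) forces $z=x$ and $\rho=1$, and all invisible functions vanish. So (E3) fails.

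## VI. Conclusion

We have classified the analytic games whose value functions can be spanned by a finite smooth basis chosen before the costs are known. For a rich common cost basis under Assumption 2, they are exactly the LQ-equivalent games. For almost every linearization and cost Hessian, the same classification follows from one state cost with identical interests and unknown control weights. For all other games in these settings, an exact value basis confines the unknown parameters to a null set, so identification has to work with approximated value functions, as in the error analysis of [1]. The results are local and concern exact representation. The classification for small cost bases that violate Assumption 3 remains open.
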